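# Filtered Approximate Policy Iteration and the $t_{\rm mix}^{3/2}$ Cost of Local Advantage Critics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive approximate policy iteration (AAPI) gains its speed from the slow change of successive value estimates. Its analysis obtains this from a critic that is accurate in every state. We ask what is possible when the critic is accurate only about advantages, and only on the states visited by the comparator policy. AAPI then loses its whole improvement over Politex, under every tuning. We give a new policy improvement step, based on a clipped multiscale filter, whose average suboptimality over $K$ phases is $t_{\rm mix}^{3/2}K^{-1+o(1)}\log|\mathcal A|$ plus the critic's error. No mismatch coefficient appears. The previously published rate in this setting is of order $K^{-1/2}$. We also prove a lower bound of $\tilde\Omega(\min\{1,t_{\rm mix}^{3/2}/K\})$ for all algorithms, so both exponents are optimal. Finally, the minimax pseudo-regret over $T$ steps with $K$ phases is $T/K+\sqrt T$, up to $T^{o(1)}$ and mixing-time factors.

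## 1 INTRODUCTION

Politex (Abbasi-Yadkori et al., 2019) learns in an average-reward Markov decision process (MDP) by running exponential weights in each state, with estimated Q-functions as payoffs. Its $\tilde O(T^{3/4})$ regret bound requires accurate estimates only under the state distribution of the comparator. We call a critic with this guarantee *local*. Such a guarantee suits large state spaces, where a function approximator cannot be right everywhere.

Hao et al. (2021) added optimism and a state-dependent temperature. Their algorithm, AAPI, has regret $\tilde O(T^{2/3})$. The analysis, however, also assumes an $\ell_\infty$ error bound, and it pays a coefficient $\rho$ that is at least the number of states.

We ask whether the slow change of Q-functions can be exploited with a local critic. The difficulty is that the learner does not know which states the comparator visits. Elsewhere, the critic can steer the policy as it likes. This moves the true Q-values at the states that matter.

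Our answer has three parts.

- **AAPI needs the extra assumption.** With a local critic, its worst-case regret is $\Omega(T^{3/4})$.
- **A different update does not.** It forces the policy to evolve smoothly in every state, whatever the critic reports. Its average suboptimality is $t_{\rm mix}^{3/2}K^{-1+o(1)}\log|\mathcal A|$ plus the critic's error. With randomized phase lengths, it attains regret $T^{1/2+o(1)}$ in only $\tilde O(\sqrt T)$ phases.
- **The rate is optimal.** With a local advantage critic, $\tilde\Theta(t_{\rm mix}^{3/2}/\varepsilon)$ policy evaluations are necessary and sufficient to come within $O(\varepsilon)$ of an arbitrary comparator.

**Related work.** The per-state reduction is due to Even-Dar et al. (2009). Agarwal et al. (2021) prove a $K^{-1/2}$ rate for discounted natural policy gradient, against any comparator, with advantage errors measured under that comparator. Faster rates for inexact mirror descent use uniform accuracy or mismatch coefficients involving the iterates (Yuan et al., 2023; Arda and Eryilmaz, 2026). Bagnell et al. (2003) obtain single-policy guarantees using non-stationary policies. Wei et al. (2021) and Lazić et al. (2021) achieve $\tilde O(\sqrt T)$ regret with nearly $T$ phases, using estimation errors that average out. We allow errors that are biased in every phase.

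For games, Daskalakis et al. (2021) introduced the analysis of high-order differences of optimistic iterates. Liu et al. (2026) and Abbadi et al. (2026) use high-order predictors. The square root of the number of players in Ha (2026) is analogous to our extra factor $\sqrt{t_{\rm mix}}$. These results need correct feedback for every player, and the robust bounds of Tsuchiya et al. (2024) grow with the amount of corruption. Here, almost every state may be corrupted in every phase. Other borrowed techniques are credited where they are used.

## 2 PROBLEM SETTING

An MDP has finite state and action sets $\mathcal X$ and $\mathcal A$, with $|\mathcal A|\ge2$, rewards $r(x,a)\in[0,1]$ and transitions $P$. A stationary policy $\pi$ induces a kernel $P^\pi$ and a reward vector $r_\pi$. We use the mixing condition of Hao et al. (2021).

**Condition 1 (Mixing).** For all policies $\pi$ and distributions $\mu,\mu'$, we have $\|(\mu-\mu')P^\pi\|_1\le e^{-1/t_{\rm mix}}\|\mu-\mu'\|_1$.

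Each policy then has a unique stationary distribution $\mu_\pi$ and average reward $\lambda_\pi$. Define
$$V_\pi=\sum_{t\ge0}\big((P^\pi)^tr_\pi-\lambda_\pi\big),\qquad Q_\pi=r-\lambda_\pi+PV_\pi,\qquad A_\pi=Q_\pi-V_\pi .$$
Throughout, $h=\lceil t_{\rm mix}\rceil$, $b=20h$ and $B=2b$. Lemma 6 shows that $\|A_\pi\|_\infty\le b$. We write $f(x,\pi)=\sum_a\pi(a|x)f(x,a)$. The $L^2(\nu)$ norm is $\|\cdot\|_\nu$, and $\operatorname{clip}_c$ is projection onto $[-c,c]$.

Fix an unknown comparator $\pi^*$, not necessarily optimal, and let $\mu^*=\mu_{\pi^*}$. The performance difference lemma states that
$$\operatorname{gap}(\pi):=\lambda_{\pi^*}-\lambda_\pi=\langle\mu^*,A_\pi(\cdot,\pi^*)-A_\pi(\cdot,\pi)\rangle. \tag{1}$$

In phase $k$, the learner chooses a stationary policy $\pi_k$ and a length $\tau_k$. It runs the policy, observes the trajectory, and receives a function $\hat A_k$ on $\mathcal X\times\mathcal A$ from the critic. The critic may depend on the whole history. The pseudo-regret over $T=\sum_k\tau_k$ steps is $\bar R_T=\sum_k\tau_k\operatorname{gap}(\pi_k)$. With $K$ phases, the Bellman equation and Azuma's inequality show that realized regret is within $O(hK+h\sqrt{T\log(2/\delta)})$ of $\bar R_T$, with probability $1-\delta$.

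## 3 ALGORITHM

**Policy evaluation.** The critic is a black box. We truncate its output to $[-b,b]$, which cannot increase its error. Let $\hat G_k=\sum_{s=1}^k\hat A_s$, with $\hat A_k=\hat G_k=0$ for $k\le0$.

**Policy improvement.** We play $\pi_k(a|x)\propto\exp(I_k(x,a)/\eta)$, where the index $I_k$ predicts $\hat G_k$ from earlier phases. It is computed separately for each $(x,a)$. For a horizon $K\ge2$, set
$$p=1+\lceil\sqrt{\log_2K}\rceil,\qquad W=2^p,\qquad N=18^p,\qquad \eta=2^{30p}B\sqrt h .$$
Let $(\mathsf Su)_k=u_{k-1}$ be the delay operator and $\Delta=1-\mathsf S$. For $w=1,2,4,\dots,W$, define
$$\mathsf M_w=\frac{\mathsf S+\dots+\mathsf S^w}{w},\qquad 
\mathsf F_w=\sum_{i=p}^{2p-1}\binom{2p-1}{i}\mathsf M_w^i(1-\mathsf M_w)^{2p-1-i}.$$
The filter $\mathsf F_w$ smooths at time scale $w$ and preserves polynomials of degree below $p$. With $c_w=NBW(w/W)^p$, the index is
$$I=\mathsf F_W^2\hat G+\sum_{w\in\{1,2,4,\dots,W/2\}}(\mathsf F_w+\mathsf F_{2w})\operatorname{clip}_{c_w}\!\big((\mathsf F_w-\mathsf F_{2w})\hat G\big). \tag{2}$$
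Each $\mathsf F_w$ is divisible by $\mathsf S$, so $I_k$ uses only $\hat A_1,\dots,\hat A_{k-1}$.

> **Algorithm 1: Filtered approximate policy iteration**
>
> For $k=1,\dots,K$:
> 1. Compute $I_k$ from (2).
> 2. Run $\pi_k\propto\exp(I_k/\eta)$.
> 3. Obtain $\hat A_k$ and set $\hat G_k=\hat G_{k-1}+\hat A_k$.

**Remark.** Algorithm 1 is optimistic exponential weights with side information $I_k-\hat G_{k-1}$. Without clipping, (2) telescopes to the high-order predictor $\mathsf F_1^2\hat G$. This factorization follows the one-sided reproducing formula of Rychkov (1999). Clipping limits how much a false critic can move the policy at each time scale.

## 4 ANALYSIS

Let $D_k=\hat A_k-A_{\pi_k}$. The *local error* of phase $k$ is
$$\operatorname{err}_k=\max\{\|D_k\|_{\mu^*\otimes\pi^*},\|D_k\|_{\mu^*\otimes\pi_k}\}.$$

**Condition 2 (Local critic).** Given the history at the start of phase $k$, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
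$$\operatorname{err}_k\le\varepsilon_0+\tilde C\sqrt{\log(e/\delta)/\tau_k}.$$

**Remark.** Hao et al. bound $\hat Q_k-Q_{\pi_k}$ in these two norms and in $\ell_\infty$. Their two weighted bounds alone control the local error of $\hat Q_k-\hat Q_k(\cdot,\pi_k)$, up to a factor of two.

**Theorem 1 (Main upper bound).** Assume Condition 1. For any inputs with $\|\hat A_k\|_\infty\le B$, every comparator and every $n\le K$, Algorithm 1 satisfies
$$\sum_{k=1}^n\operatorname{gap}(\pi_k)\le\eta\log|\mathcal A|+B+\sum_{k=1}^n\xi_k,$$
where $\eta=2^{O(\sqrt{\log K})}h^{3/2}$ and
$$\xi_k=\langle\mu^*,D_k(\cdot,\pi_k)-D_k(\cdot,\pi^*)\rangle+\|D_k\|_{\mu^*\otimes\pi_k}^2/B .$$

For truncated estimates, $\xi_k\le3\operatorname{err}_k$. Under Condition 2, equal phases of length $T^{2/3}$ therefore give high-probability regret $T^{2/3+o(1)}+3T\varepsilon_0$, for fixed $h$, $|\mathcal A|$ and $\tilde C$. Neither $\rho$ nor an $\ell_\infty$ error bound is needed.

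**Theorem 2 (Main lower bound).** There are absolute constants $c,C>0$ with the following property. Let $K,T,h$ be positive integers and $\varepsilon,\delta\in(0,1)$. Put $m=\lceil C\log(2Kh/\varepsilon)\rceil$ and suppose $h\ge8m$. Consider any randomized learner that uses at most $K$ phases in $T$ steps.

There exist a two-action MDP satisfying Condition 1 with $t_{\rm mix}=h$, a comparator, and a critic that always has $\operatorname{err}_k\le\varepsilon$, such that with probability at least $1-\delta$,
$$\operatorname{gap}(\pi_k)\ge\frac{c}{m^5}\min\Big\{1,\frac{h^{3/2}}K\Big\}\qquad\text{for every }k .$$

If only selected policies have to be good, the bounds match up to logarithms.

**Proposition 3 (Number of evaluations).** Assume Condition 1 and $\operatorname{err}_k\le\varepsilon\le1$ in every phase. Using $O(h^{3/2}\varepsilon^{-1}\log|\mathcal A|\log(2h/\varepsilon))$ phases, one can output a list of policies whose average gap is at most $4\varepsilon$.

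**Remark.** A discounted MDP can be viewed as an average-reward MDP that restarts with probability $1-\gamma$. Advantages are unchanged, $\lambda_\pi$ is the normalized value, and $\mu^*$ is the discounted occupancy. The MDP in Theorem 2 has this form. The same complexity therefore holds for discounted problems with $h=1/(1-\gamma)$.

Only the bias of $D_k$ enters $\mathbb E\xi_k$ at first order. Randomizing the phase lengths exploits this.

**Theorem 4 (Regret versus phases).** Assume Conditions 1 and 2, and let $2\le n\le T$. There is a learner with at most $n(1+\lceil\log_2n\rceil)$ phases and
$$\mathbb E\bar R_T\le2^{O(\sqrt{\log n})}h^{3/2}\log|\mathcal A|\,\frac Tn+O\Big(\frac{\tilde C^2n\log n}{h}+T\varepsilon_0\Big).$$
Conversely, every learner has $\mathbb E\bar R_T\ge\frac14\min\{T,T\varepsilon_0+\tilde C\sqrt T\}$ on some instance.

**Remark.** Take two actions, $\tilde C=1$, $\varepsilon_0=0$ and $C'\log T\le h\le T^{o(1)}$, for a large constant $C'$. Theorem 4 and Theorem 2 with $\varepsilon=T^{-1/2}$ show that the minimax expected pseudo-regret with at most $K\le T$ phases is $(T/K+\sqrt T)\,T^{\pm o(1)}$.

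**Proposition 5 (AAPI and Politex).** For either algorithm, every $K$ and every value of its temperature parameter, there is an MDP with at most three states and $h\le2$ on which $\sum_k\operatorname{gap}(\pi_k)\ge c\sqrt K$. The critic is bounded and returns the exact Q-function on the support of $\mu^*$. With $\tilde C=1$ and $\varepsilon_0=0$, every choice of phase length and temperature has worst-case pseudo-regret $\Omega(T^{3/4})$.

**Remark.** The hard instances have states that are transient under $\pi^*$. Mixing their transitions with a sufficiently small uniform component makes them ergodic. By continuity, this changes the gaps and local errors arbitrarily little.

## 5 PROOF SKETCH

Full proofs are in the supplement. Put $\Lambda=(p+1)N^2$ and $\ell=4pW$. For $k\le0$ we have $I_k=0$, so we take $\pi_k$ uniform and $D_k=-A_{\pi_k}$.

**Step 1: sensitivity of advantages.** Let $\pi_\theta(a|x)\propto e^{\theta(x,a)}$. Likelihood ratios along a trajectory form a martingale. A perturbation of $\theta$ therefore accumulates over $h$ steps by a factor $\sqrt h$. Values have size $h$, which explains the exponent $3/2$.

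**Lemma 6.** Let $\beta=1/(64\sqrt h)$. For every real $\theta$, the map $z\mapsto A_{\pi_{\theta+z}}$ extends holomorphically to complex $\|z\|_\infty<\beta$, with all entries bounded by $b$. In particular, by Cauchy's estimate, $\theta\mapsto A_{\pi_\theta}$ is $(b/\beta)$-Lipschitz in $\ell_\infty$.

**Step 2: smoothness under any critic.** Clipping makes the index smooth in time. Lemma 6 passes this smoothness to the true advantages.

**Lemma 7.** For any inputs bounded by $B$, all $k\le K$ and $1\le j\le p$,
$$\|\Delta^jI_k\|_\infty\le\Lambda BW^{1-j},\qquad \|\Delta^jA_{\pi_k}\|_\infty\le bW^{-j}.$$

**Step 3: tracking.** By Lemma 7, true advantages never trigger clipping. Hence the prediction error at a pair $(x,a)$ is controlled by the critic's errors at that pair alone.

**Lemma 8.** At every state-action pair,
$$|I_k-\hat G_k|\le\Lambda\Big(BW^{1-p}+\sum_{s=k-\ell+1}^k|D_s|\Big).$$

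**Step 4: online learning.** The local-norm bound for optimistic exponential weights (Lemma 10) charges the square of this error under $\pi_k$. Averaging over $\mu^*$ gives Theorem 1.

**Step 5: lower bound.** Each state carries about $K$ signs, each weakly correlated with the comparator's action. The critic reveals one new sign per phase. A deviation from the comparator starts an excursion through about $h$ look-alike states. Their actions tell the MDP, to precision $h^{-1/2}$, how the policy uses the known signs. The MDP responds with a payment of size up to $h$. This feedback, of strength $h^{3/2}$, is designed so that no use of the known signs closes the gap.

## 6 CONCLUSION

Slowly changing values can be exploited with a local critic, provided that the update enforces smoothness itself. The resulting evaluation complexity is $\tilde\Theta(t_{\rm mix}^{3/2}/\varepsilon)$.

Three limitations remain. The constants in Algorithm 1 are far too large for practice, and we do not know whether its factor $2^{O(\sqrt{\log K})}$ can be made polylogarithmic. Theorem 2 uses a non-optimal comparator and a critic that reports only advantages, so it does not exclude a smaller mixing exponent when either choice is changed. Finally, the $\sqrt T$ terms in Theorem 4 leave a gap of $h^{1/4}$.

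# Supplement

Section A proves the upper bounds and Section B the lower bounds. Section C contains a standard regret lemma.

## A Proofs of upper bounds

Since $p\ge2$, we have $\Lambda\le2^{10p}$ and $\ell+1\le2^{3p}$. Consequently,
$$\eta\ge16^p\Lambda BW/\beta,\qquad\eta\ge3\Lambda^2(\ell+1)^3B,\qquad W^{2p-2}\ge K. \tag{3}$$

### A.1 Proof of Theorem 1: main upper bound

Lemma 8 gives $|I_k-\hat G_k|\le\Lambda B(1+2\ell)\le\eta$. Apply Lemma 10 in each state, average over $\mu^*$, and use (1). It remains to show that
$$\eta^{-1}\sum_{k=1}^n\|I_k-\hat G_k\|^2_{\mu^*\otimes\pi_k}\le B+B^{-1}\sum_{k=1}^n\|D_k\|^2_{\mu^*\otimes\pi_k}. \tag{4}$$
By Lemma 8 and Cauchy–Schwarz,
$$(I_k-\hat G_k)^2\le\Lambda^2(\ell+1)\Big(B^2/K+\sum_{s=k-\ell+1}^kD_s^2\Big).$$
For these $s$, Lemma 7 gives $\pi_k\le e^{2\ell\Lambda B/\eta}\pi_s\le3\pi_s$. At most $\ell^2$ pairs $(k,s)$ have $s\le0$, and for them $|D_s|\le B$. The left side of (4) is therefore at most
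$$\frac{\Lambda^2(\ell+1)}\eta\Big((1+\ell^2)B^2+3\ell\sum_{k=1}^n\|D_k\|^2_{\mu^*\otimes\pi_k}\Big).$$
Now (3) gives (4). ∎

### A.2 Proof of Lemma 6: analytic advantages

Write $\pi=\pi_\theta$ and $u(x,a)=e^{z(x,a)}/\sum_{a'}\pi(a'|x)e^{z(x,a')}$. Then $u(x,\pi)=1$ and $|u-1|\le3\beta$. Let $P_z$ and $r_z$ be the kernel and reward vector formed from the complex weights $\pi u$.

Along a trajectory of $\pi$, put $L_s=\prod_{t=1}^su(x_t,a_t)$. Each factor has conditional mean $1$ and conditional second absolute moment at most $1+9\beta^2$. For $s\le h$, this gives
$$\mathbb EL_s=1,\qquad\mathbb E|L_s-1|^2\le(1+9\beta^2)^h-1<1/256.$$
For complex $f$, let $d(f)=\max_{x,y}|f(x)-f(y)|$. Since $P_z^sf(x)=\mathbb E_x[L_sf(x_{s+1})]$,
$$\|P_z^sf-(P^\pi)^sf\|_\infty\le d(f)/16 .$$
Condition 1 and coupling give $d((P^\pi)^hf)\le e^{-1}d(f)$. As $e^{-1}+1/8<1/2$, we obtain
$$d(P_z^hf)\le\tfrac12d(f),\qquad\|P_z^sf-f\|_\infty\le\tfrac{17}{16}d(f)\quad(s\le h).$$

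Let $f_t=P_z^tr_z$. We have $\|r_z-r_\pi\|_\infty\le1/16$, so $d(f_0)\le9/8$. It follows that $\|f_t-f_{ih}\|_\infty\le1.2\cdot2^{-i}$ for $ih\le t\le(i+1)h$. Thus $f_t$ converges, uniformly in $z$, to a constant $\lambda_z$. Moreover, $|\lambda_z|\le3.5$ and $\|f_t-\lambda_z\|_\infty\le3.6\cdot2^{-\lfloor t/h\rfloor}$.

The series $V_z=\sum_t(f_t-\lambda_z)$ is therefore holomorphic and bounded by $7.2h$. The required extension is $r-\lambda_z+PV_z-V_z$, which is bounded by $4.5+14.4h\le b$. ∎

### A.3 Proof of Lemma 7: smoothness

For a polynomial in $\mathsf S$, let $|\cdot|_1$ be the sum of its absolute coefficients. This norm is submultiplicative. We have $|\mathsf M_w|_1=1$ and $|\Delta\mathsf M_w|_1=2/w$. Also $1-\mathsf M_w=\Delta\mathsf U_w$ with $|\mathsf U_w|_1\le w$.

Every term of $\mathsf F_w$ contains $\mathsf M_w^p$. By the binomial theorem, $1-\mathsf F_w$ is the corresponding sum over $i<p$, and each of its terms contains $(1-\mathsf M_w)^p$. Hence, for $0\le j\le p$,
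$$|\Delta^j\mathsf F_w|_1\le\frac N3w^{-j},\qquad1-\mathsf F_w=\Delta^p\mathsf H_w,\qquad|\mathsf H_w|_1\le3^{2p-1}w^p. \tag{5}$$

Apply $\Delta^j$ to (2). The first term becomes $\mathsf F_W\Delta^{j-1}\mathsf F_W\hat A$, which is bounded by $N^2BW^{1-j}$. Each of the other $p$ terms is bounded by $Nw^{-j}c_w\le N^2BW^{1-j}$. This proves the first claim.

Put $\theta_k=I_k/\eta$. By (3), $\|\Delta^i\theta_k\|_\infty\le16^{-p}\beta W^{-i}$ for $1\le i\le p$. Newton's polynomial
$$\Theta(s)=\sum_{i=0}^p\binom{s+i-1}{i}\Delta^i\theta_k$$
satisfies $\Theta(-l)=\theta_{k-l}$ for $0\le l\le p$. For complex $|s|\le2pW$,
$$\|\Theta(s)-\theta_k\|_\infty\le16^{-p}\beta\big((1-1/W)^{-2pW}-1\big)<\beta .$$
By Lemma 6, each entry of $A_{\pi_{\Theta(s)}}$ is holomorphic and bounded by $b$ on this disc. Cauchy's estimate bounds its $j$th derivative on $[-j,0]$ by $b\,j!/(pW)^j\le bW^{-j}$. The difference $\Delta^jA_{\pi_k}$ is an average of that derivative over $[-j,0]$. ∎

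### A.4 Proof of Lemma 8: tracking

Define $G_k$ for all integers $k\le K$ by $G_0=0$ and $\Delta G_k=A_{\pi_k}$. Put $E=\hat G-G$, so that $\Delta E=D$. Lemma 7 gives $|\Delta^pG|\le BW^{1-p}$. By (5),
$$|(\mathsf F_w-\mathsf F_{2w})G|\le c_w,\qquad|(1-\mathsf F_1^2)G|\le N^2BW^{1-p}.$$
Let $e_w$ be the amount removed by clipping at level $w$ in (2). The first inequality implies $|e_w|\le|(\mathsf F_w-\mathsf F_{2w})E|$. Telescoping gives
$$I-\hat G=(\mathsf F_1^2-1)G+(\mathsf F_1^2-1)E-\sum_w(\mathsf F_w+\mathsf F_{2w})e_w .$$

If a polynomial $\Phi$ has degree at most $d$ and its coefficients sum to zero, then $|(\Phi E)_k|\le|\Phi|_1\sum_{k-d<s\le k}|D_s|$. Each $\mathsf F_w$ has degree at most $\ell/2$ and coefficient sum one. So the second term, and each of the $p$ terms in the sum, is at most $N^2\sum_{k-\ell<s\le k}|D_s|$ in absolute value. ∎

### A.5 Proof of Proposition 3: number of evaluations

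We use a clipped version of the fixed-point iteration of Piliouras et al. (2022). In this subsection, set
$$\eta=2b/\beta,\qquad m=\lceil\log_2(b/\varepsilon)\rceil,\qquad n=\lceil\eta\log|\mathcal A|/\varepsilon\rceil.$$
Each round $k\le n$ has $m$ phases. Start with $M_0=0$. For $i=1,\dots,m$, evaluate $\pi^i\propto\exp((\hat G_{k-1}+M_{i-1})/\eta)$ and set
$$M_i=M_{i-1}+\operatorname{clip}_{b2^{1-i}}(\hat A^i-M_{i-1}).$$
Output $\pi^m$ and put $\hat G_k=\hat G_{k-1}+\hat A^m$.

Write $A^i=A_{\pi^i}$, $A^0=0$ and $D^i=\hat A^i-A^i$. Lemma 6 gives $\|A^i-A^{i-1}\|_\infty\le b2^{1-i}$, whatever the critic reports. Since $M_i\le\max\{M_{i-1}-b2^{1-i},\hat A^i\}$, we have
$$M_i-A^i\le\max\{M_{i-1}-A^{i-1},D^i\}.$$
The symmetric lower bound also holds, so $|M_i-A^i|\le\max_{l\le i}|D^l|$ pointwise. Hence
$$|\hat A^m-M_{m-1}|\le2\max_l|D^l|+b2^{1-m}.$$
The left side is also at most $3b\le\eta$. The action probabilities within a round differ by a factor of at most $e^{4b/\eta}\le2$. Lemma 10 and (1) now bound the average gap of the outputs by
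$$\frac{\eta\log|\mathcal A|}n+2\varepsilon+\frac{(16m+8)\varepsilon^2}{\eta}\le4\varepsilon,$$
where we used $m\varepsilon\le b$ and $\eta\ge128b$. ∎

### A.6 Proof of Theorem 4: regret versus phases

We may assume $\varepsilon_0\le1$. Run $n$ rounds of Algorithm 1, with a clipped version of the randomized multilevel estimator of Rhee and Glynn (2015).

Put $\tau=\lceil T/n\rceil$ and $m=\lceil\log_2n\rceil$. In round $k$, let $\Pr(J=i)=2^{-i}$ for $i\ge1$. Run $\pi_k$ for phases of length $2^i\tau$, for $0\le i\le\min\{J,m\}$, obtaining truncated estimates $Y_i$. With $\delta_i=Y_i-Y_{i-1}$, use
$$\hat A_k=Y_0+\mathbf 1\{J\le m\}\operatorname{clip}_b(2^J\delta_J).$$
This input is bounded by $B$. Generate $J$ by tossing a stopping coin after each phase $i\ge1$. We may then regard all of $Y_0,\dots,Y_m$ as defined and independent of $J$, given the earlier rounds.

**Error of one round.** Write $A=A_{\pi_k}$. Integrating Condition 2 gives, in either weighted norm,
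$$\mathbb E\|Y_i-A\|^2\le2\varepsilon_0^2+4\tilde C^2/(2^i\tau).$$
Let $j\le m$ be the largest integer with $2^j\varepsilon_0\le b$. We have $\mathbb E_J\hat A_k=Y_0+\sum_{i=1}^m\operatorname{clip}_{b2^{-i}}(\delta_i)$ and $|u-\operatorname{clip}_c(u)|\le u^2/c$. Therefore, pointwise,
$$|\mathbb E_JD_k|\le|Y_j-A|+H,\qquad\frac{\mathbb E_JD_k^2}{B}\le\frac{(Y_0-A)^2}b+H,$$
where $H=b2^{-j}+\sum_{i=1}^j2^i\delta_i^2/b$. Also $|Y_j-A|\le2^j(Y_j-A)^2/b+b2^{-j}$ and $b2^{-j}\le2\varepsilon_0+b/n$. Summing the mean-square bounds gives
$$\mathbb E[\xi_k\mid\text{earlier rounds}]\le\xi:=O\Big(\varepsilon_0+\frac bn+\frac{m\tilde C^2}{b\tau}\Big).$$

**Stopping at time $T$.** Imagine completing all $n$ rounds, which take at least $T$ steps. Let $w_k$ be the expected number of steps of round $k$ that fall within the first $T$, given the earlier rounds. The sequence $w_k$ is predictable and nonincreasing. It satisfies $w_k\le(2m+1)\tau$ and $\mathbb E\sum_kw_k=T$.

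Apply Theorem 1 to the initial segment $\{k:w_k>u\}$, take expectations, and integrate over $0\le u\le(2m+1)\tau$. This yields
$$\mathbb E\bar R_T=\mathbb E\sum_kw_k\operatorname{gap}(\pi_k)\le(2m+1)\tau(\eta\log|\mathcal A|+B)+\xi T,$$
which is the claimed upper bound.

**Converse.** Take $2T$ states, two actions and uniform transitions. In each state, one independently chosen action pays $\varepsilon=\min\{1,\varepsilon_0+\tilde C/\sqrt T\}$ and the other pays zero. The zero critic satisfies Condition 2. At least half of the states are always unvisited, so the expected gap to the optimal policy is at least $\varepsilon/4$ at every step. ∎

## B Proofs of lower bounds

Symbols introduced in this section are local to it.

### B.1 Proof of Theorem 2: main lower bound

Set
$$n=\max\{K,\lceil h^{3/2}\rceil\},\quad\theta=\frac1{\sqrt{nm}},\quad t=\frac{m^2}{\sqrt h},\quad N=\Big\lfloor\frac h{8m}\Big\rfloor,\quad\alpha=\frac1{120m}.$$
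Call a quantity *negligible* if it is at most $(2Kh)^{C_1}e^{-m/C_1}$ in absolute value, for an absolute constant $C_1$ independent of $C$. Note that $m\le h$. By taking $C$ large, we can make all negligible quantities below smaller than $\varepsilon(2Kh)^{-C_2}$, for any fixed $C_2$.

Actions are $\pm1$. Every state has a *face* $\zeta\in\{\pm1\}^n$. In Steps 1–4 we consider a policy whose mean action is a function $q(\zeta)$ of $\zeta_1,\dots,\zeta_{k-1}$ only, where $k\le K$. Step 5 reduces general learners to this case.

**Step 1: two identities.** For uniform $\zeta$, put $d_j=\mathbb E[q(\zeta)\zeta_j]$. Set $d_0=\theta$ and $d_{n+1}=0$. Define $v_j=\theta-d_j$ and, for $1\le j\le n$,
$$g_j=d_{j-1}-d_j,\qquad s_j=d_{j-1}-d_{j+1}.$$
Both $g$ and $s$ are supported on the first $k$ coordinates, as in the chain constructions of first-order complexity (Nemirovski and Yudin, 1983). In Euclidean norm, $\|s\|\le2\|g\|\le6$. Since $v_0=0$ and $v_n=v_{n+1}=\theta$, telescoping gives
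$$\sum_{j=1}^nv_js_j=\theta^2,\qquad2\sum_{j=1}^nv_jg_j=\theta^2+\|g\|^2. \tag{6}$$

**Step 2: measuring the policy.** We use the device behind Pisier's (1980) bound on the Rademacher projection. Bernstein's inequality gives $|\psi'(0)|\le2m\max_{[-1/2,1/2]}|\psi|$ for polynomials $\psi$ of degree at most $m$. By Hahn–Banach, there is a signed measure $\nu$ on $[-1/2,1/2]$ with
$$\|\nu\|\le2m,\qquad\int u^i\,d\nu(u)=\mathbf 1\{i=1\}\quad(0\le i\le m).$$

A *probe at $\zeta$* draws $u\sim|\nu|/\|\nu\|$. It then visits a state whose face has independent coordinates with means $u\zeta_j$. Its result $Z(\zeta)$ is the action taken there, multiplied by $\|\nu\|$ and by the sign of $\nu$ at $u$.

The degree-$i$ Fourier part of $\mathbb E[Z(\zeta)\mid\zeta]$ is that of $q$ multiplied by $\int u^i d\nu$. By Parseval's identity, this conditional mean is within $m2^{-m}$ of $\sum_{j=1}^nd_j\zeta_j$ in $L^2$.

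With a fresh uniform sign $e$ and fresh probes, define
$$\begin{aligned}
Z_g(\zeta)&=\theta\zeta_1+Z(\zeta_2,\dots,\zeta_n,e)-Z(\zeta),\\
Z_s(\zeta)&=\theta\zeta_1+Z(\zeta_2,\dots,\zeta_n,e)-Z(e,\zeta_1,\dots,\zeta_{n-1}).
\end{aligned}$$
Both are bounded by $5m$. Their conditional means are $\langle g,\zeta\rangle$ and $\langle s,\zeta\rangle$, up to negligible $L^2$ errors.

A *batch* $\bar Z_g(\zeta)$ or $\bar Z_s(\zeta)$ averages $N$ conditionally independent copies. We have $Nt^2/m^2\ge m/16$. Apply Hoeffding's inequality to the sampling error and Chebyshev's inequality to the bias. For uniform $\zeta$, outside an event of negligible probability,
$$|\bar Z_g(\zeta)-\langle g,\zeta\rangle|\le t,\qquad|\bar Z_s(\zeta)-\langle s,\zeta\rangle|\le t. \tag{7}$$

**Step 3: a normalized payment.** Given $\zeta$, draw independent uniform faces $\zeta^0,\dots,\zeta^m$. Use $m+4$ separate batches to compute
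$$\omega=t+\max_{1\le l\le m}|\bar Z_g(\zeta^l)|,\qquad 
X=\alpha\Big(\frac{h\bar Z_s(\zeta)}\omega+\frac{2\bar Z_g(\zeta)}{\omega^2}\Big),$$
$$\Gamma=\frac\alpha2\Big(\frac{h\theta^2}\omega+\frac{\theta^2+\bar Z_g(\zeta^0)\bar Z_g'(\zeta^0)}{\omega^2}\Big).$$
This takes $L=2N(m+4)\le h/2$ probes. The procedure is the same for every $q$. Define
$$f_q(\zeta)=\alpha\big(h\,\mathbb E[\omega^{-1}]\langle s,\zeta\rangle+2\,\mathbb E[\omega^{-2}]\langle g,\zeta\rangle\big),$$
$$\gamma_q=\tfrac\alpha2\big(h\theta^2\,\mathbb E[\omega^{-1}]+(\theta^2+\|g\|^2)\,\mathbb E[\omega^{-2}]\big).$$
The function $f_q$ depends only on $\zeta_1,\dots,\zeta_k$. By independence of the batches, $\mathbb E[X\mid\zeta]-f_q(\zeta)$ is negligible in $L^2$, and $\mathbb E\Gamma-\gamma_q$ is negligible.

The Paley–Zygmund inequality gives $\Pr(|\langle g,\zeta^l\rangle|\ge\|g\|/2)\ge3/16$. Hoeffding's inequality gives $|\langle y,\zeta\rangle|\le\sqrt m\|y\|$ with probability at least $1-2e^{-m/2}$, for any fixed $y$. Together with (7), these show that, outside an event of negligible probability,
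$$\|g\|/2\le\omega\le2t+\sqrt m\|g\|,\qquad|\bar Z_g|\le3\sqrt m\,\omega,\qquad|\bar Z_s|\le5\sqrt m\,\omega \tag{8}$$
for all the batches. We have $h\theta^2\le t$, $\theta\le t$ and $ht\ge1$. So (8) implies
$$|\Gamma|+\frac{|X|}{h-1}\le\alpha(1+4.5m+22\sqrt m)\le\frac14. \tag{9}$$
On the exceptional event, $X$ and $\Gamma$ are still polynomially bounded in $h$.

With probability at least $1/2$, (8) gives $\omega\le3\sqrt m\max\{t,\|g\|\}$. If $\|g\|\le t$, the first term of $\gamma_q$ is at least $\alpha h\theta^2/(12\sqrt m\,t)$. Otherwise, its second term is at least $\alpha/(36m)$. In both cases, for an absolute $c_1>0$,
$$\gamma_q\ge c_1m^{-5}h^{3/2}/n. \tag{10}$$

**Step 4: the MDP.** A *main state* is a pair $x=(\zeta,\sigma)$ with $\sigma=\pm1$ and face $\zeta$. A *fresh* main state has uniform $\zeta$ and $\mathbb E[\sigma\mid\zeta]=\operatorname{clip}_1(\theta\sum_j\zeta_j)$. Every transition restarts at a fresh main state with probability $1/h$. Otherwise, the following rules apply.

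- At a main state, action $\sigma$ leads to a fresh main state. Action $-\sigma$ starts the $L$ probes of Step 3.
- A probe state records its face, the starting state $x$, the auxiliary faces and signs, and the earlier probe actions. There are finitely many such records.
- After the last probe, the chain enters a payment state with an arbitrary fixed face and stays there.

Main and probe states pay $1/2$. With $\kappa=(1-1/h)^L\ge1/2$, the payment state pays $1/2+Y$, where
$$Y=\operatorname{clip}_{1/2}\Big(-\frac1\kappa\Big(\Gamma+\frac{\sigma X}{h-1}\Big)\Big).$$
The restarts ensure Condition 1. The comparator plays $\sigma$ at main states and acts arbitrarily elsewhere. Hence $\lambda_{\pi^*}=1/2$, and $\mu^*$ is the law of a fresh main state.

**Lemma 9.** Let $\phi(x)=Q_q(x,+1)-Q_q(x,-1)$. Both $\operatorname{gap}(q)-\gamma_q$ and $\|\phi-f_q\|_{\mu^*}$ are negligible.

*Proof.* Write $\approx$ for equality up to a negligible $L^2(\mu^*)$ error. Action $-\sigma$ starts an excursion with probability $1-1/h$. The excursion has mean length $h$, of which $\kappa h$ is spent in the payment state. Thus
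$$Q_q(x,-\sigma)-Q_q(x,\sigma)=(h-1)\big(\operatorname{gap}(q)+\kappa\,\mathbb E[Y\mid x]\big).$$
By (9), clipping has a negligible effect on $Y$. It follows that
$$\phi\approx f_q-\sigma(h-1)(\operatorname{gap}(q)-\gamma_q). \tag{11}$$
Hoeffding's inequality gives $\mathbb E[(\sigma-q)\zeta_j]\approx v_j$. By (6), $\frac12\mathbb E[(\sigma-q)f_q]\approx\gamma_q$. On the other hand, (1) reads $\operatorname{gap}(q)=\frac12\mathbb E[(\sigma-q)\phi]$. Substituting (11) gives
$$(\operatorname{gap}(q)-\gamma_q)\Big(1+\frac{h-1}2\,\mathbb E[1-\sigma q]\Big)\approx0 .$$
The second factor is at least one, which proves the first claim. The second claim follows from (11). ∎

**Step 5: arbitrary learners.** We use a hidden partition, as in lower bounds on adaptivity (Balkanski and Singer, 2018). Call the states above *labels*. Make $n_0$ copies of each label, and name all copies by a uniformly random permutation. A transition draws the next label and then a uniform copy of it. The initial state is a copy of a fresh main state. The average reward and Q-function of a policy depend only on its averages over the copies of each label.

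Before phase $k$, reveal to the learner the first $k-1$ face coordinates of every state and the labels of all visited states. A *cell* is a set of states that share these $k-1$ coordinates. Let $\bar a_k(x)$ be the mean action of $\pi_k$ at $x$, and let $q_k$ be its average over each cell. At a state with face $\zeta$, the critic returns
$$\hat A_k(x,a)=\tfrac12\big(a-\bar a_k(x)\big)f_{q_k}(\zeta).$$
This is determined by the information revealed before phase $k+1$, so it discloses nothing further.

All labelings consistent with the revealed information give the history the same likelihood. Conditionally, the unvisited copies of a label therefore form a uniform subset, of size at least $n_0-T$, of the unvisited states in their cell. The average of $\bar a_k$ over a label thus differs from $q_k$ by $O(T/n_0+n_0^{-1/2})$ in $L^2$.

The label set does not depend on $n_0$, and values are uniformly continuous in the label-averaged policy. Also, $|D_k(x,a)|$ is at most the error of $f_{q_k}$ as an estimate of $Q_{\pi_k}(x,+1)-Q_{\pi_k}(x,-1)$. Take $C$ large and then $n_0$ large. By Lemma 9 and (10), with probability at least $1-\delta$, all phases satisfy
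$$\operatorname{err}_k\le\varepsilon,\qquad\operatorname{gap}(\pi_k)\ge\tfrac12c_1m^{-5}h^{3/2}/n .$$
By averaging, some fixed labeling has the same property. Finally, let the critic return the exact advantage whenever the answer above would have error exceeding $\varepsilon$. This makes it always valid and changes nothing on the event just described. Since $n\le2\max\{K,h^{3/2}\}$, the theorem follows. ∎

### B.2 Proof of Proposition 5: AAPI and Politex

Politex plays $\pi_{k+1}\propto\exp(\sum_{s\le k}\hat Q_s/\eta)$. With $\hat Q_0=0$, AAPI plays
$$\pi_{k+1}\propto\exp\Big(\frac{\sum_{s\le k}\hat Q_s+\hat Q_k}{\eta_k(x)}\Big),\qquad
\eta_k(x)^2=2\eta^2\sum_{s\le k}\|\hat Q_s(x,\cdot)-\hat Q_{s-1}(x,\cdot)\|_\infty^2 .$$
Below, $c$ denotes positive absolute constants.

Suppose first that $\eta\ge\sqrt K$ or $K<100$. Use one state with rewards $0$ and $1$, an exact critic and the optimal comparator. The first gap is $1/2$, which settles $K<100$. Both temperatures are at least $\eta/\sqrt2$. So if $\eta\ge\sqrt K$, the first $\lfloor\sqrt K\rfloor$ gaps are at least $c$.

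Otherwise, use states $x,y,z$ and actions $0,1$. State $x$ stays put with probability $1/2$. If it moves, action $0$ leads to $z$ and action $1$ leads to $y$. States $y$ and $z$ return to $x$. The rewards are $r(x,\cdot)=1$, $r(z,\cdot)=1/2$ and $r(y,a)=a$.

The comparator plays $0$ at $x$, and the critic is exact at $x$ and $z$. Put $q_k=\pi_k(1|x)$, $u_k=\pi_k(1|y)-1/2$ and $U_k=\sum_{s\le k}u_s$. Direct calculation gives
$$\operatorname{gap}(\pi_k)=-q_ku_k/3,\qquad Q_{\pi_k}(x,1)-Q_{\pi_k}(x,0)=u_k/2 .$$
The initial Q-values at $x$ and $z$ are $1/9$ and $-2/9$, so the temperatures there are positive.

**AAPI.** Report $\hat Q_k(y,\cdot)=(1,1+v_k)$ with $v_1=0$. For $k\ge2$, the next logit at $y$ is continuous in $v_k$ and tends to $\pm\sqrt2/\eta$ as $v_k\to\pm\infty$. The critic can therefore prescribe any $u_3,u_4,\ldots\in[-u,u]$, where
$$u=\tfrac12\tanh(1/(2\eta))\asymp\min\{1,1/\eta\}.$$
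Multiplying all reports at $y$ by one positive constant makes them bounded by $1$ and leaves the policies unchanged.

After $u_1=u_2=0$, prescribe $\lfloor K/4\rfloor$ pairs $(u,-u)$, followed by $-u$ in all remaining phases. The logit at $x$ in phase $k\ge2$ is $(U_{k-1}+u_{k-1})/(2\eta_{k-1}(x))$. It is nonpositive in the first phase of a pair and equals $u/\eta_{k-1}(x)$ in the second. Each pair thus contributes at least $cu\min\{1,u/\eta_K(x)\}$ to the total gap. All later gaps are nonnegative.

If $\eta\le1$, then $\eta_K(x)=O(\sqrt K)$, and the pairs contribute $c\sqrt K$. If $1<\eta<\sqrt K$, each sign change moves some Q-value at $x$ by at least $u/2$. After the pairs, $\eta_k(x)\ge c\eta u\sqrt K\ge c\sqrt K$. Hence $q_k\ge c$ for the next $\lfloor\min\{K/4,\sqrt K/u\}\rfloor$ phases, which contribute $c\sqrt K$.

**Politex.** Let $n=\lceil\eta\rceil$. Bounded reports can make the logit at $y$ follow a triangle wave through $0,1,0,-1,0$ with period $4n$. Use as many whole periods as fit, and then hold the logit at zero. Then $U_K=0$, $|U_k|\le n$ and $\sum_ku_k^2\ge cK$.

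We have $q_k=\psi'(U_{k-1})$ for $\psi(U)=2\eta\log(1+e^{U/(2\eta)})$. If $\eta\ge1$, then $\psi''\ge c/\eta$ on $[-n,n]$. Taylor's theorem gives $-\sum_kq_ku_k\ge cK/\eta\ge c\sqrt K$. If $\eta<1$, then $q_k=1/2$ when $u_k>0$ and $q_k\ge1/2+c$ when $u_k<0$. The total gap is then at least $cK$.

**Regret.** With $\tau=T/K$, these instances give pseudo-regret $cT/\sqrt K$. For a second instance, take one state with rewards $0$ and $\tau^{-1/2}$, and report $\tau^{-1/2}/2$ for both actions. The policy stays uniform, the error is at most $\tau^{-1/2}$, and the pseudo-regret is $\sqrt{TK}/2$. The larger of the two bounds is $\Omega(T^{3/4})$. ∎

## C Supporting lemma

The following bound for optimistic exponential weights is standard.

**Lemma 10.** Let $\hat G_k=\sum_{s=1}^k\hat A_s\in\mathbb R^{\mathcal A}$ and $\pi_k\propto e^{I_k/\eta}$, with $\|\hat G_k-I_k\|_\infty\le\eta$. For every distribution $\pi^*$ on $\mathcal A$,
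$$\sum_{k=1}^n\langle\pi^*-\pi_k,\hat A_k\rangle\le\eta\log|\mathcal A|+\frac1\eta\sum_{k=1}^n\|\hat G_k-I_k\|_{\pi_k}^2 .$$

*Proof.* Let $\Phi(u)=\eta\log\sum_ae^{u(a)/\eta}$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
$$\Phi(\hat G_k)\le\Phi(I_k)+\langle\pi_k,\hat G_k-I_k\rangle+\|\hat G_k-I_k\|^2_{\pi_k}/\eta.$$
Convexity gives $\Phi(\hat G_{k-1})\ge\Phi(I_k)+\langle\pi_k,\hat G_{k-1}-I_k\rangle$. Subtract and sum over $k$. The claim follows from $\Phi(0)=\eta\log|\mathcal A|$ and $\Phi(\hat G_n)\ge\langle\pi^*,\hat G_n\rangle$. ∎
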